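# Worst-Case Gray Penalty of Large Multidimensional Constellations with Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** At high signal-to-noise ratios on the Gaussian channel, the number of bit errors per symbol error depends on both the binary labeling and the input distribution. We study how small this number can be made by a labeling that is fixed before the distribution is chosen. All results concern $2^m$ points in a fixed dimension $N$, with $m$ sufficiently large. For both maximum a posteriori (MAP) and maximum likelihood (ML) detection, the worst case over constellations is shown to be of exact order $N$. With MAP detection, spherical constellations from the $E_8$ and Leech lattices force at least 4 and 9 bit errors per symbol error, respectively. In contrast, every subset of the cubic lattice has a labeling in which adjacent points differ in at most two bits, which is best possible. Consequently, all but finitely many grids of each dimension embed in their smallest hypercubes with dilation at most two.

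## I. Introduction

A basic task in modulation design is to label a constellation so that a symbol error causes few bit errors. The usual figure of merit is the Gray penalty [1], the average number of bit errors per symbol error at high signal-to-noise ratio (SNR). It equals one for a Gray labeling, but many constellations have no such labeling. Labelings with a small penalty for equally likely symbols have been designed for cross constellations [1] and for Voronoi constellations [2], [3].

Alvarado, Agrell, and Brännström [4] found the exact high-SNR symbol error probability (SEP) and bit error probability (BEP) for arbitrary input distributions, with both maximum a posteriori (MAP) and maximum likelihood (ML) detection. They left open the optimization of the labeling. If the source statistics or the probabilistic shaping change while the mapper stays fixed, one labeling must serve many distributions. It is then not enough that most nearest neighbors have similar labels.

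In this paper, we determine, up to an absolute constant, the worst Gray penalty that large $N$-dimensional constellations can force on such a labeling. It is linear in $N$. The lower bound is topological, and it also gives explicit bounds for lattices with a small covering radius. For large subsets of the cubic lattice, of any shape, we show that the penalty can be kept at two.

The closest earlier work on the last problem concerns embedding a rectangular grid in the smallest hypercube with enough vertices. The largest Hamming distance across a grid edge is called the dilation. Dilation 2 is achievable for $N=2$ [5] and dilation 5 for $N=3$ [6]. The general bounds known to us are linear in $N$: $4N+1$ in [5], $2N-1$ announced in [7], and $3N$ for sides of length at least $2^{22}$ in [8]. We obtain dilation 2 in every dimension, for arbitrary point sets, once the number of points is large enough.

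The model is given in Section II and two bounds on Hamming distances in Section III. Section IV contains the main results and Section V the conclusions. The proofs are in the Appendices.

## II. Preliminaries

### A. System Model

A point of the constellation $\mathcal X=\{x_1,\dots,x_M\}\subset\mathbb R^N$, with $M=2^m$, is sent over an additive white Gaussian noise channel with variance $\sigma^2$ per dimension. The point $x_i$ has probability $p_i>0$. The minimum Euclidean distance (MED) is $d$, and $\mathcal N$ is the set of unordered pairs $\{i,j\}$ at MED.

A labeling is a bijection from $\mathcal X$ to $\{0,1\}^m$. The Hamming distance between the labels of $x_i$ and $x_j$ is $\gamma_{ij}$. The receiver makes a MAP or ML symbol decision and outputs its label.

### B. Error Probability

Let $P_{\rm s}$ and $P_{\rm b}$ denote the SEP and BEP. It is proved in [4, Sec. IV-A] that, as $\sigma\to0$,

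$$P_{\rm s}\sim 2Q\Big(\frac d{2\sigma}\Big)\sum_{\mathcal N}w_{ij},\qquad mP_{\rm b}\sim 2Q\Big(\frac d{2\sigma}\Big)\sum_{\mathcal N}w_{ij}\gamma_{ij}.$$

Here $Q$ is the Gaussian tail function, $w_{ij}=\sqrt{p_ip_j}$ for MAP, and $w_{ij}=(p_i+p_j)/2$ for ML. The Gray penalty is therefore

$$G=\lim_{\sigma\to0}\frac{mP_{\rm b}}{P_{\rm s}}=\frac{\sum_{\mathcal N}w_{ij}\gamma_{ij}}{\sum_{\mathcal N}w_{ij}}.\tag{1}$$

We study the worst-case Gray penalty

$$\Gamma(\mathcal X)=\min_{\text{labelings}}\ \sup_p\ G,$$

with a superscript to indicate the detector.

For both detectors, $G\le\max_{\mathcal N}\gamma_{ij}$. With MAP detection, this value is approached as $p$ tends to the uniform distribution on a maximizing pair. Hence

$$1\le\Gamma^{\rm ml}\le\Gamma^{\rm map}=\min_{\text{labelings}}\ \max_{\mathcal N}\gamma_{ij}.\tag{2}$$

*Example 1:* For the points $(0,0)$, $(\pm1,0)$, and $(0,1)$, every labeling gives the Hamming distances $1,1,2$ on $\mathcal N$. Thus $G=4/3$ for equally likely symbols, whereas $\Gamma^{\rm map}=2$.

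## III. Hamming Distance Bounds

By (2), the problem is to control Hamming distances between all nearby points at once, with no unused labels. The following lemmas bound these distances from above and below.

**Lemma 1.** *For every $N$ there is an $m_0(N)$ such that every set $S\subset\mathbb Z^N$ of $2^m$ points, with $m\ge m_0(N)$, has a labeling with*

$$\gamma_{ij}\le2\|x_i-x_j\|_1\quad\text{for all }i,j.\tag{3}$$

*It also has a labeling with*

$$\gamma_{ij}\le\|x_i-x_j\|_1+2\quad\text{for all }i,j.\tag{4}$$

*Proof:* See Appendix A.

**Lemma 2.** *Let a finite simplicial complex in $\mathbb R^k$, with simplices of diameter at most $\ell$, cover a cube $K$ of side $3\ell(m+1)^k$. Give its vertices distinct $m$-bit labels. Then there are a simplex meeting $K$ and a probability vector $t$ on its vertices such that*

$$\sum_{i,j}t_it_j\gamma_{ij}\ge\frac k2.\tag{5}$$

*In particular, some edge of this simplex has $\gamma_{ij}\ge(k+1)/2$.*

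*Proof:* See Appendix B.

## IV. High-SNR Asymptotics of the Gray Penalty

### A. Main Results

The first theorem gives the order of the worst-case penalty for arbitrary constellations.

**Theorem 3.** *For every $N$ and all sufficiently large $m$, the following hold.*

*(a) Every constellation of $2^m$ points in $\mathbb R^N$ satisfies $\Gamma^{\rm ml}\le\Gamma^{\rm map}\le N+4$.*

*(b) There is such a constellation for which every labeling has*

$$G^{\rm map}\ge\frac N{2200}\quad\text{and}\quad G^{\rm ml}\ge\frac N{2200}$$

*under some input distribution with $\max_ip_i/\min_ip_i\le m^{N^2}$.*

*Proof:* See Appendix C.

The next theorem gives a lower bound in terms of the covering radius of a lattice.

**Theorem 4.** *Let $\Lambda\subset\mathbb R^N$ be a full-rank lattice with minimum distance $d$ and covering radius $\rho$. Suppose that every $v\in\Lambda$ with $\|v\|\le2\rho$ is a sum of at most $\kappa\|v\|^2/d^2$ minimal vectors. There is a constant $c=c(\Lambda,\kappa)$ such that, if $\mathcal X\subset\Lambda$ has $2^m$ points and contains all lattice points in a cube of side $c(m+1)^N$, then*

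$$\Gamma^{\rm map}(\mathcal X)\ge\frac{Nd^2}{4\kappa\rho^2}.\tag{6}$$

*Proof:* See Appendix D.

For the cubic lattice, (2) and (3) immediately give a bound that does not grow with the dimension.

**Corollary 5.** *Let $m\ge m_0(N)$. If a constellation of $2^m$ points with MED $d$ lies in a translate of $d\mathbb Z^N$, then $\Gamma^{\rm ml}\le\Gamma^{\rm map}\le2$.*

### B. Discussion

The distributions in Theorem 3(b) have entropy at least $m-N^2\log_2m$ bits. The linear penalty thus occurs even when the relative loss in entropy tends to zero. The constant 2200 has not been optimized, and part (b) is informative only for $N>2200$.

Any $N$-dimensional grid can be padded to the next power of two. By (3), all but finitely many such grids therefore embed in their smallest hypercubes with dilation at most 2. The choice of the hypercube as target matters. For $N\ge2$, no uniform Lipschitz constant suffices to map all $n^N$-point subsets of $\mathbb Z^N$ bijectively onto $\{1,\dots,n\}^N$ [9].

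The proof of Lemma 1 spreads the points by random local steps, an idea used for trees in [10]. It ends with a matching, as in the blow-up lemma [11], and Hall's condition is checked by path comparison in the manner of [12]. Topological obstructions to Lipschitz injections were used in a different setting in [13].

All thresholds on $m$ are far beyond practical constellation sizes. In particular, our results do not replace [5]–[8] for small grids.

### C. Examples

*Example 2:* For $N\ge2$ and $m\ge2$, take $2^m-1$ consecutive lattice points on a line, and add a point off the line adjacent to the second one. The MED graph is connected and bipartite, with classes of sizes $2^{m-1}\pm1$. A Gray labeling would map these classes onto the even-weight and odd-weight labels, which is impossible. Hence $\Gamma^{\rm map}\ge2$, and the constant in Corollary 5 is optimal.

*Example 3:* Let $\mathcal X$ be a spherical constellation, consisting of $2^m$ lattice points closest to a given center. The cube condition in Theorem 4 holds for large $m$. Both $E_8$ and the Leech lattice have $\rho^2=d^2/2$. In both, each nonminimal shell of squared length at most $2d^2$ is a single orbit and consists of sums of two minimal vectors [14].

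For $E_8$, the only such shell has squared length $2d^2$, so $\kappa=1$. The Leech lattice also has the shell $3d^2/2$, so $\kappa=4/3$. Construction A places $E_8$ in $\mathbb Z^8$ with minimal vectors of $\ell_1$ norm at most 4. From (4) and (6), for large $m$,

$$4\le\Gamma^{\rm map}\le6\ \text{ for }E_8,\qquad \Gamma^{\rm map}\ge9\ \text{ for the Leech lattice}.$$

## V. Conclusions

For sufficiently large constellations in $N$ dimensions, the worst Gray penalty forced on a distribution-independent labeling is of order $N$, with both MAP and ML detection. For subsets of the cubic lattice with $N\ge2$, the worst case under MAP detection is exactly two. The best constant in Theorem 3, the exact values for $E_8$ and the Leech lattice, and the validity of (3) for all $m$ are not settled here.

## Appendix A: Proof of Lemma 1

Let $V=\mathbb F_2^m$. A *step* is one of the vectors $e_0=0,e_1,\dots,e_m$. We write $\operatorname{av}_j$ for the average over $j\in\{0,\dots,m\}$. For real functions on $V$, put

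$$Ah(y)=\operatorname{av}_jh(y+e_j),\qquad\langle g,h\rangle=\sum_yg(y)h(y).$$

The operator $A$ is self-adjoint and commutes with translations. Asymptotic notation refers to $m\to\infty$ with $N$ fixed, uniformly in all other quantities.

We use three standard facts.

**(F1)** Let $X$ be a sum of random terms in $[0,B]$ that can be split into $q$ classes, with mutual independence within each class. Then

$$\Pr\{|X-\mathbb EX|\ge t\}\le2\exp\Big(-\frac{t^2}{4qB(\mathbb EX+t)}\Big).$$

Indeed, as in [15], Hölder's inequality gives $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{q\theta^2B\,\mathbb EX}$ for $qB|\theta|\le1$. Now take $|\theta|=t/(2qB(\mathbb EX+t))$.

**(F2)** Give each of a family of independent variables a location in $V$. Suppose that each $y\in V$ has $m^{O(1)}$ bad events, each of probability $m^{-\omega(1)}$ and determined by variables located within Hamming distance $O(1)$ of $y$. Then some outcome avoids all bad events. This is the Lovász local lemma [16] with dependency degree $m^{O(1)}$.

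**(F3)** For fixed $r$, a sum of $r$ independent uniform steps takes any given value $v$ with probability $O(m^{-r/2})$. Indeed, each nonzero index outside the support of $v$ must occur an even number of times, so at most $r/2$ such indices occur.

The proof has four parts. We construct a preliminary map $F$, make its values nearly uniform, label a small set of boundary points, and match the other points to the remaining labels.

### 1) The preliminary map

Let $L=\lceil\log^5m\rceil$. Partition the bit positions into classes $I_\alpha$, $\alpha\in\mathbb Z/(N+1)\mathbb Z$, each of size at least $N$. For each $\alpha$, fix distinct positions $b(\alpha,1),\dots,b(\alpha,N)\in I_{\alpha+1}$.

For $z\in\mathbb Z^N$, draw fair bits $\zeta_1(z),\dots,\zeta_m(z)$ and uniform steps $u_1(z),\dots,u_{3N+20}(z)$, all independently. Let $\xi(z)\in V$ have $b$th bit

$$\zeta_b\big(\lfloor(z-b\mathbf 1)/m\rfloor\big),$$

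where $\mathbf 1$ is the all-one vector and floors are taken coordinatewise. Between adjacent lattice points, $\xi$ changes in at most one bit.

Split $\xi$ into $N+1$ *layers*, each keeping the bits of one class. Split each $u_i$ into $2(N+1)$ layers, each keeping the bits of one class on the points $z$ with one parity of $\sum_az_a$, and vanishing on the other points. List all layers as $\Phi_1,\dots,\Phi_J$, with those of each $u_i$ consecutive. Then $J=O(1)$. Each $\Phi_n$ uses a single class $I_{\alpha_n}$ and changes in at most one bit between adjacent points. Define

$$F(x)=\sum_{n=1}^J(\Phi_n+\Psi_n)\Big(\Big\lfloor\frac{x-2n\mathbf 1}L\Big\rfloor\Big),\qquad\Psi_n(z)=\sum_{a=1}^Nz_ae_{b(\alpha_n,a)}.\tag{7}$$

Partition $\mathbb Z$ into the pairs $\{Li+2n-1,Li+2n\}$, for $i\in\mathbb Z$ and $1\le n\le J$, and singletons. Call products of $N$ such parts *boxes*. For adjacent points in different boxes, no term in (7) changes. For adjacent points in the same box, only one term changes, by at most two bits.

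It follows that every map of the form

$$f(x)=F(x)+(\text{a step depending only on the box of }x)\tag{8}$$

changes by at most two bits between adjacent points of $\mathbb Z^N$. To prove (3), it suffices to make (8) injective on $S$.

The map $F$ is injective on each box. To see this, take two distinct points of a box. Each coordinate $a$ in which they differ affects one term $n(a)$ of (7). The classes $\alpha_{n(a)}$ form a nonempty proper subset of $\mathbb Z/(N+1)\mathbb Z$, so for some $a$ this subset omits $\alpha_{n(a)}+1$. The bit $b(\alpha_{n(a)},a)$ is then flipped by $\Psi_{n(a)}$ and by nothing else.

Call a point *interior* if its box is a singleton, and a *boundary* point otherwise. By averaging over translations of $S$, we may assume that its fraction of boundary points is $\epsilon\le2JN/L$.

### 2) Equidistribution

Let $\mu(y)$ and $\beta(y)$ count the interior and boundary points $x\in S$, respectively, with $F(x)=y$. We show that some outcome satisfies, everywhere on $V$,

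$$A\mu=1+o(1),\qquad A\beta=O(1/L),\qquad\mu\le m^{1/8},\tag{9}$$

$$A^{21}(\mu+\beta)=1+O(m^{-4}),\tag{10}$$

$$\operatorname{av}_k\mu(y+e_k)\,\mu(y+e_j+e_l+e_k)\ge\tfrac12\qquad(j\ne l).\tag{11}$$

For fixed $x$, the argument in (7) changes at most $N$ times as $n$ increases. Hence at least $2N+20$ of the fields $u_i$ have all their layers evaluated at one point. Each of these contributes an independent uniform step. By (F3),

$$X_x:=\Pr\{F(x)=y\mid\xi\}=O(m^{-N-10}).$$

Bit $b$ of $F(x)$ involves exactly one value of $\zeta_b$. Thus $\mathbb EX_x=2^{-m}$, and the $X_x$ within one residue class modulo $Lm$ are independent.

Apply (F1), with $q=(Lm)^N$ and $t=m^{-4}$, to the sums of $X_x$ over the interior points and over the boundary points. The failure probability is $\exp(-\Omega(m^2/L^N))$, which allows a union bound over $y$. We can therefore fix $\xi$ so that, with respect to the remaining randomness,

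$$\mathbb E\mu=1-\epsilon+O(m^{-4}),\qquad\mathbb E\beta=\epsilon+O(m^{-4}).$$

Locate the variable $u(z)=(u_i(z))_i$ at $\xi(z)$. For $x\in Lz+\{1,\dots,L\}^N$, the value $F(x)$ depends only on $u(z')$ for $z'\in z-\{0,1\}^N$. It always lies within distance $O(1)$ of their locations. Thus failures of (9)–(11) at $y$ are local in the sense of (F2).

Moreover, (F1) applies with $q=(2L)^N$ and the following parameters:

- For $A\mu$ and $A\beta$, take $B=1/(m+1)$ and $t=m^{-1/4}$.
- For $\mu$, take $B=1$ and $t=m^{1/8}/2$.
- For (10), take $B=O(m^{-10})$, by (F3), and $t=m^{-4}$.

Each failure probability is $m^{-\omega(1)}$.

For (11), note that all interior points of $Lz+\{1,\dots,L\}^N$ have the same value of $F$, determined by $u(z)$. Hence $\mu$ is the load vector of independently thrown balls of weight at most $L^N$. Each ball hits any given label with probability $O(1/m)$. Such loads are negatively associated, and so are nondecreasing functions of disjoint sets of them [17].

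The products $Z_k$ in (11) with $k\notin\{j,l\}$ involve disjoint pairs of labels. They are therefore negatively associated, and

$$\mathbb EZ_k=(1-\epsilon)^2+O(L^N/m)=1-o(1),\qquad\mathbb EZ_k^2=O(L^{2N}).$$

With $\theta=m^{-1/2}$,

$$\mathbb Ee^{-\theta\sum Z_k}\le\prod_k\big(1-\theta\,\mathbb EZ_k+\theta^2\,\mathbb EZ_k^2\big)\le e^{-(1-o(1))\sqrt m}.$$

By Markov's inequality, (11) fails with probability at most $e^{-(1/2-o(1))\sqrt m}$. Now (F2) gives (9)–(11) simultaneously. We fix such an $F$.

### 3) The boundary points

Each nonsingleton box meeting $S$ draws a list of $R=\lceil\log^3m\rceil$ independent uniform steps. Locate the list at one of the values of $F$ on the box. An entry $e_j$ *proposes* the label $F(x)+e_j$ for each point $x\in S$ of its box.

Let $\pi_j(y)$ count the proposals of $y$ by entries equal to $e_j$. Put $\pi=\sum_j\pi_j$ and $\mu_j(y)=\mu(y+e_j)$. Then

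$$\mathbb E\pi_j(y)=\frac{R\,\beta(y+e_j)}{m+1},\qquad\mathbb E\pi=R\,A\beta=o(1).$$

By (9), the functions $A\pi$, $A(\pi\mu_j)$, and $(m+1)A^3\pi_j$ have mean $o(1)$. By (9) and (F3), one entry contributes $O(m^{-1/2})$ to any of their values. It contributes at most 1 to $\pi(y)$, since $F$ is injective on boxes.

Apply (F1) with $q=1$, taking $t=m^{-1/8}$ for these three functions and $t=\frac12\log^2m$ for $\pi$. By (F2), there are lists for which the three functions are $o(1)$ and $\pi\le\log^2m$ everywhere.

Join entries from different boxes if they propose a common label. This graph has maximum degree at most $2^N\log^2m\le R/2$. By Haxell's theorem [18], a graph of maximum degree $\Delta$ whose vertices are partitioned into nonempty parts of size at least $2\Delta$ has an independent set with one vertex in each part. We thus obtain one step per box such that all boundary points of $S$ receive distinct labels.

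Let $D$ be the set of these labels, and $D_j$ the subset obtained with step $e_j$. Then

$$A1_D=o(1),\qquad A(1_D\mu_j)=o(1),\qquad(m+1)A^31_{D_j}=o(1).\tag{12}$$

### 4) The interior points

It remains to give the interior points $x\in S$ distinct labels of the form $F(x)+e_j$ outside $D$. Put $\nu=1-1_D$. Let $\phi$ be the indicator of an arbitrary subset of $V$, and let $g$ be the indicator of the labels within distance one of it. By Hall's theorem, it suffices to prove $\langle\mu,\phi\rangle\le\langle\nu,g\rangle$.

Define

$$\mathcal E=\sum_c\operatorname{av}_j\ \mu(c)\,\nu(c+e_j)\,|g(c+e_j)-\phi(c)|.$$

Since $g(c+e_j)\ge\phi(c)$, we have

$$\langle\nu,g\rangle-\langle\mu,\phi\rangle=\mathcal E+\langle r_1,g\rangle-\langle r_2,\phi\rangle,\tag{13}$$

where $r_1=\nu(1-A\mu)$ and $r_2=\mu\,A1_D$. We will show that the last two terms together are $o(1)\mathcal E$. For this purpose, let

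$$\chi=\frac{A(\mu\phi)}{A\mu},\qquad\mathcal E'=\sum_c\operatorname{av}_j\ \mu(c)\,|\chi(c+e_j)-\phi(c)|,$$

$$\mathcal V(h)=\sum_y\operatorname{av}_{j,l}|h(y)-h(y+e_j+e_l)|.$$

*Claim 1: $\mathcal E'=O(\mathcal E)$.* By the definition of $\chi$ and (9),

$$\mathcal E'\le2\sum_y\operatorname{av}_{j,l}\ \mu(y+e_j)\,\mu(y+e_l)\,|\phi(y+e_j)-\phi(y+e_l)|.$$

Apply the triangle inequality along the path

$$y+e_j,\quad y+e_j+e_k,\quad y+e_k,\quad y+e_l+e_k,\quad y+e_l,$$

evaluating $\phi$ and $g$ alternately. Average over $k$ with the weight

$$\nu(y+e_j+e_k)\,\mu(y+e_k)\,\nu(y+e_l+e_k),$$

whose mean is $1+o(1)$ by (9) and (12).

Each of the four resulting terms involves a pair $(c,c+e_t)$ with $c=y+e_s$, where $(s,t,t')$ is a permutation of the index variables $(j,k,l)$. The term is at most the corresponding summand of $\mathcal E$ multiplied by

$$\mu(c+e_s+e_t)\,\mu(c+e_s+e_{t'}).$$

Fix $c$ and $t$, and average first over $t'$ and then over $s$. By (9), this factor becomes $1+o(1)$, which proves the claim.

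*Claim 2: $\mathcal V(\chi)=O(\mathcal E')$.* For $j\ne l$, use the path

$$y,\quad c=y+e_k,\quad c+e_j,\quad c'=c+e_j+e_l,\quad y+e_j+e_l,$$

evaluating $\chi$ and $\phi$ alternately. Average over $k$ with the weight $\mu(c)\mu(c')$, whose mean is at least $1/2$ by (11).

In the two terms containing $\phi(c)$, fix $c$ and average $\mu(c')$ over $l$. In the other two, fix $c'$ and average $\mu(c)$ over $j$. By (9), each term sums to at most $(1+o(1))\mathcal E'$, which proves the claim.

*Claim 3: With $r=r_1-Ar_2$, every function $h$ satisfies $|\langle r,h\rangle|\le o(1)\mathcal V(h)$.* By (9) and (12), $r=o(1)$ pointwise. Also, $\mathcal V(Ah)\le\mathcal V(h)$ and $\|h-A^2h\|_1\le\mathcal V(h)$. Hence $\tilde h=A^{20}h$ satisfies $\|h-\tilde h\|_1\le10\mathcal V(h)$, and it suffices to bound $\langle r,\tilde h\rangle$. Write

$$r=\big[1-A(\mu+\beta)\big]+\big[A\beta-1_D\big]+\big[1_DA\mu-A(\mu A1_D)\big].$$

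The first bracket sums to zero because $|S|=2^m$. If $\bar h$ is the mean of $h$, changing one bit at a time gives

$$\|h-\bar h\|_1\le\sum_{j,y}|h(y)-h(y+e_j)|\le(m+1)^2\mathcal V(h).$$

By (10), the first bracket therefore contributes $O(m^{-2})\mathcal V(h)$.

Since $\beta(y)=\sum_j1_{D_j}(y+e_j)$, the other two brackets together contribute exactly

$$\sum_y\operatorname{av}_{j,l}\big[1_D\mu_j-(m+1)1_{D_j}\big](y)\,\big(\tilde h(y)-\tilde h(y+e_j+e_l)\big).$$

Put $\omega_j=1_D\mu_j+(m+1)1_{D_j}$. By the triangle inequality and self-adjointness, the absolute value of this expression is at most

$$\sum_y\operatorname{av}_{j,l}\ (A^{20}\omega_j)(y)\,|h(y)-h(y+e_j+e_l)|.$$

By (12), this is $o(1)\mathcal V(h)$, which proves the claim.

The definition of $\chi$ and (9) also give $\langle\nu,|g-\chi|\rangle\le2\mathcal E$, and clearly $\langle\mu,|\phi-A\chi|\rangle\le\mathcal E'$. Since $|r_1|\le o(1)\nu$ and $0\le r_2\le o(1)\mu$, the three claims yield

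$$|\langle r_1,g\rangle-\langle r_2,\phi\rangle|\le|\langle r,\chi\rangle|+o(1)(\mathcal E+\mathcal E')\le o(1)\mathcal E.$$

Thus (13) is nonnegative for large $m$, uniformly in $\phi$, and the matching exists. Giving the step $e_0$ to boxes that miss $S$ completes the map (8) and proves (3).

For (4), omit the terms $\Psi_n$ from (7). Then $F$ changes by at most one bit between adjacent points, and part 2 is unaffected. Skip part 3, and apply part 4 to all points of $S$, with $(\mu+\beta,0,\varnothing)$ in place of $(\mu,\beta,D)$. Part 4 uses only (10)–(12) and the first relation in (9), all of which still hold. Every point $x$ receives its own label within distance one of $F(x)$, which gives (4). ∎

## Appendix B: Proof of Lemma 2

Let $c_i\in\{0,1\}^m$ be the labels. For $x\in K$ with barycentric coordinates $t_i$, put $u(x)=\sum_it_ic_i\in[0,1]^m$. This map is continuous, and

$$\sum_{i,j}t_it_j\gamma_{ij}=2\sum_bu_b(1-u_b).$$

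Suppose that (5) never holds. By compactness,

$$\eta:=\max_K\sum_bu_b(1-u_b)<k/4.$$

Choose distinct $\theta_1,\dots,\theta_k\in[1/3,2/3]$ with $\theta_s(1-\theta_s)>\eta/k$. These $k$ numbers cannot all occur as coordinates of one vector $u(x)$. Hence $K$ is covered by the relatively open sets

$$O_s=\{x\in K:u_b(x)\ne\theta_s\text{ for all }b\},\qquad s=1,\dots,k.$$

Their connected components form an open cover in which each point lies in at most $k$ sets.

Lebesgue's covering theorem [19] states that in a finite closed cover of a $k$-cube with this property, some set meets two opposite facets. By compactness and shrinking, the same holds for open covers. Thus some component $C$ of some $O_s$ meets two opposite facets.

On $C$, the binary vector $v$ with $v_b=1\{u_b>\theta_s\}$ is constant. Since $|u_b-v_b|\le2/3$, we have $|u_b-v_b|\le3u_b(1-u_b)$. Therefore

$$\sum_it_i\|c_i-v\|_1=\sum_b|u_b-v_b|\le3\eta<k.$$

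Every point of $C$ is thus within Euclidean distance $\ell$ of a vertex whose label is within Hamming distance $k$ of $v$.

Since $C$ is connected and joins opposite facets, it contains $(m+1)^k+1$ points at mutual distances at least $3\ell$. They give distinct vertices and hence distinct labels. But a Hamming ball of radius $k$ contains at most $(m+1)^k$ labels. This contradiction proves (5).

Finally, $\sum_{i\ne j}t_it_j<1$, so some edge has $\gamma_{ij}>k/2$, that is, $\gamma_{ij}\ge(k+1)/2$. ∎

## Appendix C: Proof of Theorem 3

*(a)* Scale so that $d=1$. A unit cube contains at most $n_N$ constellation points, where $n_N$ depends only on $N$. Give points with the same $\lfloor x\rfloor$ distinct standard basis vectors $v(x)\in\mathbb Z^{n_N}$. The map $x\mapsto(\lfloor x\rfloor,v(x))$ is injective and sends MED pairs to pairs at $\ell_1$ distance at most $N+2$. Apply (4) in dimension $N+n_N$, and then (2).

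*(b)* Since $G\ge1$, we may assume $N>2200$. Let $k=\lfloor N/541\rfloor$, and let $n$ be the largest integer with $(2n+1)^k\le2^m$. We construct a constellation whose MED graph is a triangulated $k$-cube with every edge subdivided once.

Let $H=\frac12\mathbb Z^k\cap[0,n]^k$. Call distinct $s,s'\in H$ *close* if $\|s-s'\|^2\le5k$. The number of points close to a given one is at most

$$e^{k/2}\Big(\sum_{j\in\mathbb Z}e^{-j^2/40}\Big)^k\le\big(e^{1/2}(1+\sqrt{40\pi})\big)^k<21^k.$$

Consider a normalized random sign vector in $\mathbb R^{270k}$. By Hoeffding's inequality, its inner product with a fixed unit vector has magnitude at least $1/6$ with probability at most $2e^{-270k/72}<21^{-k}$. We can therefore choose unit vectors $\varphi_s$ one at a time so that $|\langle\varphi_s,\varphi_{s'}\rangle|<1/6$ for all close pairs.

For integer $s\in H$, put

$$x_s=(s/\sqrt k,\ \sqrt3\,\varphi_s,\ 0)\in\mathbb R^k\times\mathbb R^{270k}\times\mathbb R^{270k}.$$

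For noninteger $s\in H$, let $a=\lfloor s\rfloor$ and $b=\lceil s\rceil$, and put

$$x_s=\frac{x_a+x_b}2+(0,0,h_s\varphi_s),\qquad h_s=\sqrt{5-\tfrac14\|x_a-x_b\|^2}.$$

The squared distances are as follows.

- Pairs that are not close have squared distance greater than 5, from the first block alone.
- For close integer pairs, the second block contributes a value in $(5,7)$. In particular, $\|x_a-x_b\|^2<8$ and $h_s^2>3$.
- For close noninteger pairs, the third block contributes at least $\frac53h_sh_{s'}>5$.
- For noninteger $s$ and integer $c\notin\{a,b\}$, the parallelogram law gives $\|x_c-(x_a+x_b)/2\|^2>h_s^2$. Hence $\|x_c-x_s\|^2>2h_s^2>5$.
- Finally, $\|x_s-x_a\|^2=\|x_s-x_b\|^2=5$.

Thus the MED pairs are exactly those joining a noninteger $s$ to $\lfloor s\rfloor$ or $\lceil s\rceil$. There are at most $2^{m+1}$ of them. Embed the points in $\mathbb R^N$ and add distant isolated points to reach $2^m$.

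Now fix any labeling. The standard (Kuhn) triangulation of $[0,n]^k$ has integer vertices and edges $\{a,b\}$ with $b-a\in\{0,1\}^k$. It covers $\Omega(2^m/m^{k^2})$ cubes of side $3\sqrt k(m+1)^k$ at mutual distances greater than $2\sqrt k$. By Lemma 2, each cube yields a different edge with $\gamma_{ab}\ge(k+1)/2$.

Call the midpoints $s$ of these edges *marked*. By the triangle inequality, the two MED pairs at a marked point have average Hamming distance at least $(k+1)/4$.

Let $p_i$ be proportional to $W=m^{2k^2+2}\le m^{N^2}$ at marked points and to 1 elsewhere. Up to normalization in (1), MED pairs at marked points have a common weight of at least $\sqrt W$ for either detector. All other MED pairs have weight 1. The total weights of these two groups are $\Omega(m2^m)$ and $O(2^m)$, respectively. Hence

$$G\ge(1-o(1))\frac{k+1}4.$$

Since $(k+1)/4>N/2164$, the result follows for large $m$. ∎

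## Appendix D: Proof of Theorem 4

Triangulate the Delaunay decomposition of $\Lambda$ without adding vertices. Each simplex lies in a ball of radius $\rho$ and has diameter at most $2\rho$.

For large enough $c$, there is a cube $K$ of side $6\rho(m+1)^N$ such that $\mathcal X$ contains every lattice point within distance $2\rho+4\kappa\rho^2/d$ of $K$. Any two vertices $x_i,x_j$ of a simplex meeting $K$ are then joined in $\mathcal X$ by a path of at most $\kappa\|x_i-x_j\|^2/d^2$ MED pairs.

Take a labeling that attains the minimum in (2), and apply Lemma 2 to the simplices meeting $K$ and their faces. For the resulting weights, put $\bar x=\sum_it_ix_i$. Then

$$\frac N2\le\frac{\kappa\Gamma^{\rm map}}{d^2}\sum_{i,j}t_it_j\|x_i-x_j\|^2=\frac{2\kappa\Gamma^{\rm map}}{d^2}\sum_it_i\|x_i-\bar x\|^2\le\frac{2\kappa\rho^2}{d^2}\,\Gamma^{\rm map}.$$

The last step holds because $\bar x$ minimizes the weighted mean squared distance to the vertices. This proves (6). ∎
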